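# Shortest-Path Feasibility with Real Lengths in $n^{2/5+o(1)}$ Passes

Claude

*Autonomous unpublished manuscript*

The Bellman-Ford-Moore method decides whether a weighted directed graph on $n$ vertices has a negative cycle, using $O(n)$ words of working memory and $O(n)$ passes over the arcs. We give a randomized algorithm that uses $\tilde O(n)$ words and $n^{2/5+o(1)}$ passes, where a word may hold a real number. The arc lengths are arbitrary reals. With high probability the algorithm returns a negative cycle, or else feasible potentials and a shortest-path tree. To our knowledge, no bound of $n^{1-\Omega(1)}$ passes has been published for real lengths in general directed graphs with this much memory, even for nonnegative lengths. For acyclic graphs the previous bound was $O(\sqrt n)$. The improvement concerns passes, not running time.

**Key Words and Phrases:** Feasibility, negative cycles, shortest paths, semi-streaming algorithms

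## 1. INTRODUCTION

In the shortest-path feasibility problem (FP), we are given a directed graph with $n$ vertices, $m$ arcs, and real arc lengths. We must return either a cycle of negative length or vertex potentials under which all reduced lengths are nonnegative.

The Bellman-Ford-Moore algorithm [Bellman 1958; Ford 1956; Moore 1959] solves FP by going over the arcs repeatedly. Cherkassky et al. [2009, Lemma 1] define a general class of such algorithms and show that each stops within $n-1$ passes if there is no negative cycle. A pass reads each arc at most once, and only $O(n)$ words are carried between passes. Their lemma therefore bounds both the running time, by $O(nm)$, and the number of times the input must be read when memory is nearly linear in $n$.

The time bound has since been improved to near-linear for polynomially bounded integer lengths [Bernstein et al. 2022]. For real lengths, Fineman [2024] gave the first polynomial improvement, and Hair et al. [2026a] reached $m^{1+o(1)}$. These algorithms keep the graph in memory.

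Less is known about passes with $\tilde O(n)$ words. Hoppenworth et al. [2026] need $n^{1/3+o(1)}$ passes when the lengths are nonnegative, polynomially bounded integers. Their method rounds the lengths. For general lengths, Elkin [2017] uses $\tilde O(n/k)$ passes and $O(nk)$ words, which leaves the number of passes nearly linear in our setting. Ghosh and Janfaza [2026] handle acyclic graphs with $O(\sqrt n)$ passes beyond a topological sort. Hair et al. [2026b] give related tradeoffs for nonnegative real lengths in the parallel model. We prove the following.

**THEOREM 1.** *There is a randomized algorithm that, given a simple directed graph with arbitrary real arc lengths, uses $\tilde O(n)$ words and $n^{2/5+o(1)}$ passes and with high probability returns a negative cycle or a feasible potential. In the second case it also returns the distances and a shortest-path tree from any given source.*

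The bound does not depend on the magnitude or precision of the lengths. For small nonnegative integers, the algorithm of Hoppenworth et al. remains better, and we use it as a subroutine. Our algorithm is not a pure scanning method, since it stores selected arcs and computes with them between passes.

The first ingredient is a hierarchy of vertex sets, built from approximate distances. It reduces an exact computation with nonnegative lengths to a short sequence of computations on small subgraphs, and it works for all sources.

The second is a sampling lemma. Once shortest paths *into* about $r$ random vertices of a $b$-vertex graph are stored, distances *from* a new source can be found in $O(\log n)$ passes that keep only $\tilde O(b/r)$ arcs per vertex. Applying this at two levels of the hierarchy gives the exponent $2/5$.

The third reduces FP to polylogarithmically many computations with nonnegative lengths, each on a graph that can be generated from the input during a pass. Earlier ideas are credited where they are used.

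Section 2 fixes the model. Section 3 proves a decomposition lemma used throughout. Sections 4 and 5 treat nonnegative and arbitrary lengths. Section 6 extracts negative cycles and completes the proof, and Section 7 lists open questions.

## 2. DEFINITIONS AND NOTATION

Let $G=(V,E)$ have no loops or parallel arcs, and let $\ell:E\to\mathbf R$. We write $G[X]$ for the subgraph induced by $X$. A potential $p:V\to\mathbf R$ gives reduced lengths $\ell_p(u,v)=\ell(u,v)+p(u)-p(v)$. It is *feasible* if $\ell_p\ge0$. Logarithms are binary, $L=\lceil\log n\rceil+1$, and $\tilde O$ hides powers of $L$. We assume that $n$ is large.

A *pass* reads the arc list once, in an arbitrary order. A word holds $O(\log n)$ bits or one real. Reals are only added, compared, and multiplied by rationals. Every real we store is a linear combination of input lengths whose coefficients have a common denominator and numerators of $L^{O(1)}$ bits. Thus for $B$-bit integer lengths, words of $B+L^{O(1)}$ bits suffice.

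We often work on *derived graphs*: disjoint unions of subgraphs of $G$, possibly reversed or with modified lengths, whose arcs are generated during a pass from stored data. In this way one computation serves many subgraphs at once.

Suppose there is no negative cycle. The *closure* of a labeling $f:V\to\mathbf R\cup\{\infty\}$ is
$$f^*(v)=\min_u\,\bigl(f(u)+\operatorname{dist}(u,v)\bigr).$$
A simple path attaining a finite minimum is *optimal*. While computing $f^*$, we keep labels $g\ge f^*$ that start at $f$ and only decrease. A vertex is *exact* if $g(v)=f^*(v)$. A *relaxation pass* replaces every $g(v)$ simultaneously by the minimum of $g(v)$ and all values $g(u)+\ell(u,v)$. We use four simple facts.

- **(F1)** If $f$ is finite, then $f^*$ is a feasible potential.
- **(F2)** Given a feasible $p$, we obtain $f^*$ by adding $p$ to the closure of $f-p$ under the nonnegative lengths $\ell_p$.
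- **(F3)** Suppose every optimal path consists of at most $s$ consecutive pieces, joined by single arcs, with each piece inside $X_1$ or inside $X_2$. Then $f^*$ is obtained by $s$ repetitions of: closure in $G[X_1]$, relaxation pass, closure in $G[X_2]$, relaxation pass.
- **(F4)** If $\ell_p\ge-\varepsilon$ with $\varepsilon\ge0$, then every arc of an optimal path for $p^*$ has $\ell_p\le n\varepsilon$. Indeed, the whole path has reduced length at most zero.

We rely on one external result.

**THEOREM 2** [Hoppenworth et al. 2026, Theorem 2]. *In an $n$-vertex directed graph with nonnegative, polynomially bounded integer lengths, a randomized algorithm computes exact single-source distances with high probability, using $\tilde O(n)$ space and $n^{1/3+o(1)}$ passes.*

"With high probability" means with failure probability at most $n^{-c}$, for any chosen constant $c$. For Theorem 2 this can be ensured by a majority vote over $O(L)$ runs. Only polynomially many such events arise, so we assume that all of them occur.

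## 3. CORES AND CUTS

Let $\mu$ be the distance function of a graph with nonnegative lengths on a set $X$, where $2\le x=|X|\le n$. The distance between two sets is the minimum over pairs. A *search* from $A\subseteq X$ with radius $R$ returns a set containing every $v$ with $\mu(A,v)\le R$. For each returned $v$ it also names an *owner* $a\in A$ with $\mu(a,v)\le2R$.

A few searches find either a large set of small diameter or a balanced cut with a thin boundary. The classification by sampling below follows Bernstein et al. [2022]. Related decompositions appear in Ashvinkumar et al. [2024] and Fischer et al. [2025], and overlapping ones in Li [2025] and Haeupler et al. [2025].

**LEMMA 3.** *Let $0<\gamma\le1/2$ and $w\ge0$, let $h$ be a positive integer, and let $\omega$ be a nonnegative weight function on $X$. Using $O(h+L/\gamma)$ searches in the graph and its reverse, we can find with high probability one of the following.*

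- *A **core**: a set $K$ with $|K|\ge(1-\gamma)x$ and a vertex $c$ such that $\mu(c,v),\mu(v,c)\le16Lhw$ for all $v\in K$.*
- *A **cut**: sets $S\subseteq S'\subseteq X$ with*
$$|S|,\ |X\setminus S'|\ge\gamma x/8,\qquad \omega(S'\setminus S)\le\omega(X)/h,\qquad \mu(S,X\setminus S')>w.$$

PROOF. Put $R=2hw$. Sample $\Theta(L/\gamma)$ vertices and search from each in the reverse graph with radius $2LR$. Call $v$ *out-light* if more than a $\gamma/4$ fraction of these searches miss it. The search from $u$ reaches $v$ if $\mu(v,u)\le2LR$, and misses it if $\mu(v,u)>4LR$. By Chernoff bounds:

- if $v$ is out-light, at least $\gamma x/8$ vertices $u$ have $\mu(v,u)>2LR$;
- otherwise, at most $\gamma x/2$ vertices $u$ have $\mu(v,u)>4LR$.

Define *in-light* symmetrically. If some vertex $c$ is neither out-light nor in-light, search from it in both directions with radius $4LR$. The intersection of the two results is a core.

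Otherwise we find sets $A,B$, each of size at least $\gamma x/8$, with $\mu(A,B)>R$. This goal is symmetric under reversal, so assume that the set $C_0$ of out-light vertices has size at least $x/2$. Put $Y_0=C_0$. We maintain that $|Y_j|\ge x/4$ and that each vertex of $Y_j$ is assigned to a vertex of $C_j\subseteq C_0$ that reaches it within distance $2jR$.

Search from $Y_j$ with radius $R$, obtaining $Y'$. If $|X\setminus Y'|\ge\gamma x/8$, take $A=Y_j$ and $B=X\setminus Y'$. If not, let each vertex of $Y'$ inherit the assignment of its owner. Split $C_j$ into halves, let $C_{j+1}$ be the half with more assigned vertices, and let $Y_{j+1}$ consist of those vertices. Unless the process stops earlier, $|C_j|=1$ for some $j\le L-1$. It then stops, since the remaining vertex is out-light.

Now put $S_0=A$, and obtain $S_{i+1}$ by searching from $S_i$ with radius $w$. These sets are nested, and $S_h$ misses $B$. Some $i<h$ has $\omega(S_{i+1}\setminus S_i)\le\omega(X)/h$. Take $S=S_i$ and $S'=S_{i+1}$. ∎

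## 4. NONNEGATIVE LENGTHS

This section proves the following.

**THEOREM 4.** *For nonnegative real lengths, the closure of any labeling, together with a forest of optimal paths, can be computed with high probability using $\tilde O(n)$ words and $n^{2/5+o(1)}$ passes.*

We make all lengths positive by adding the same infinitesimal to each. Numbers then become pairs compared lexicographically. The arguments of this section hold in any ordered vector space over the rationals, and paths that are optimal after this change were optimal before it. With positive lengths, the arcs satisfying $f^*(u)+\ell(u,v)=f^*(v)<\infty$ form no cycle. One extra pass therefore finds the forest.

Set
$$r=\lceil n^{1/5}\rceil,\qquad \sigma=\lceil n^{1/\log\log n}\rceil,\qquad \Lambda=128L\sigma .$$

### 4.1 The Hierarchy

The hierarchy is a tree of vertex sets with root $V$. Sets of size at most $r^2$ are leaves. Every other node $X$ has children $X_1,X_2$ whose union is $X$, and a width $w>0$, possibly infinite. They satisfy:

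- **(H1)** $|X_1|,|X_2|\le(1-\frac1{8\sigma})|X|$ and $|X_1|+|X_2|\le(1+\frac1{2\sigma})|X|$.
- **(H2)** Every path of length at most $w$ in $G[X]$ consists of a piece in $X_1$ followed by a piece in $X_2$. Either piece may be empty.
- **(H3)** If $w$ is finite, there is a third child $X_0$ with $|X_0|\le|X|/\sigma$. All distances in $G[X]$ between vertices of $K=X\setminus X_0$ are at most $\Lambda w$.

Exchanging $X_1$ and $X_2$ at every node gives a hierarchy for the reverse graph.

**LEMMA 5.** *The hierarchy has depth $O(\sigma L)$. Any antichain of nodes in the subtree of $X$ has total size at most $|X|\log^4n$. A hierarchy can be built with high probability using $\tilde O(n)$ words and $n^{1/3+o(1)}$ passes.*

PROOF. The depth bound follows from (H1) and (H3). Put $\delta=1/\sigma$ and $\eta=4/\log\sigma$, so that $\delta^\eta=1/16$. By convexity,
$$\sum_i\left(\frac{|X_i|}{|X|}\right)^{1+\eta}\le\delta^{1+\eta}+(1-\delta/8)^{1+\eta}+(5\delta/8)^{1+\eta}\le1-\delta/8+2\delta^{1+\eta}=1 .$$
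Hence an antichain has total size at most $|X|^{1+\eta}\le|X|\log^4n$.

To split $X$, we apply Lemma 3 to $G[X]$ with $\gamma=1/\sigma$, $h=2\sigma$, unit weights, and several values of $w$. First try $n$ times the largest arc length, or zero if there are no arcs. A cut for this value has no path at all from $S$ to $X\setminus S'$, and we set $w=\infty$.

Suppose instead that we get a core. The value $w=0$ gives a cut, because lengths are positive. Run a binary search over zero and the arc lengths, testing $w=na$ for a length $a$. Each test value comes from a uniformly random arc whose length lies strictly between the current bounds. After $O(L)$ tests we have consecutive values $a'<a$, a cut for $na'$, and a core for $na$.

Every simple path across this cut contains an arc longer than $a'$. The cut is therefore valid for every $w<a$. Starting from $w=na$, halve $w$ until Lemma 3 returns a cut or $w<a$. We now have a cut for $w$ and a core $K$ for $2w$.

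In either case set $X_1=X\setminus S$ and $X_2=S'$. For finite $w$, also set $X_0=X\setminus K$. Property (H1) is immediate, and (H3) holds because $2\cdot16Lh\cdot2w=\Lambda w$. For (H2), break the path just before its first vertex in $S$.

It remains to implement a search from $A$ with radius $R$. If $R=0$, return $A$. Otherwise discard arcs longer than $R$, round the other lengths up to multiples of $R/n$, and return the vertices within rounded distance $2R$. To get owners, express the rounded lengths as integers and multiply them by $n$. Then join a new source to the vertices of $A$ by arcs with distinct lengths in $\{0,\dots,n-1\}$. Theorem 2 applies, and each distance modulo $n$ identifies an owner.

We process all nodes of a level together, in one derived graph with $\tilde O(n)$ vertices and a common source. The construction makes $n^{o(1)}$ calls to Theorem 2 and $n^{o(1)}$ other passes. Since $X=X_1\cup X_2$, it suffices to store the vertex sets of the current leaves, the widths, and the shape of the tree. The tree has $n^{1+o(1)}/r^2$ nodes. ∎

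### 4.2 The Visiting Order

Fix a node $Y$ and a size $b\ge r^2$. The *$b$-blocks* of $Y$ are the highest nodes of size at most $b$ in its subtree. We compute a closure $f^*$ in $G[Y]$ from closures in these blocks. The procedure divides distances into buckets, as do the hierarchy algorithms of Thorup [1999], Hagerup [2000], and Pettie [2004].

The procedure VISIT$(X,I)$ takes a node $X$ and an interval $I$. Every call is followed by a relaxation pass in $G[Y]$.

- If $X$ is a $b$-block, replace the labels on $X$ by their closure in $G[X]$.
- Otherwise, if $w=\infty$, call VISIT$(X_1,I)$ and then VISIT$(X_2,I)$.
- Otherwise, perform three steps.
  1. Call VISIT$(X_0,I)$. After its relaxation pass, let $\theta$ be the smallest label on $K$.
  2. Divide the *window* $I\cap[\theta,\theta+\Lambda w]$ into as few disjoint intervals $J$ of length at most $w$ as possible. For each $J$ in increasing order, call VISIT$(X_1,J)$ and then VISIT$(X_2,J)$. The window is empty if $\theta=\infty$.
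  3. Call VISIT$(X_0,I)$ again.

**LEMMA 6.** *The call VISIT$(Y,(-\infty,\infty))$ computes $f^*$ in $G[Y]$. It performs $n^{o(1)}(1+|Y|/b)$ block closures and relaxation passes.*

PROOF. Call a path *tight* if $f^*(v)=f^*(u)+\ell(u,v)<\infty$ on each of its arcs. We prove the following claim by induction. Let $P$ be a tight path in $G[X]$ whose $f^*$-values lie in $I$ and whose first vertex is exact. Then VISIT$(X,I)$ makes all of $P$ exact. Applied to optimal paths in $G[Y]$, this gives correctness.

The claim is clear for a block, and it follows from (H2) when $w=\infty$. In the remaining case, Step 1 makes $P$ exact up to and including its first vertex in $K$, or entirely if it has no such vertex. Suppose it has one. That vertex has $f^*$-value at least $\theta$, and by (H3) every vertex of $K$ has $f^*$-value at most $\theta+\Lambda w$. So the part of $P$ from its first to its last vertex in $K$ has all its values in the window.

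The portion of this part in one interval $J$ has length at most $w$. By (H2) and induction, the two calls for $J$ make it exact. The relaxation passes carry exactness from each piece to the next. Step 3 then handles the rest of $P$.

To count calls, define a *chain* as a subsequence of the calls to one node whose intervals are disjoint and increasing. A chain of $s$ calls to $X$ produces two chains of $s$ calls to $X_0$, if that child exists. It also produces one chain for each of $X_1$ and $X_2$. We claim that these have at most $s+2\Lambda$ calls each, which is clear if $w=\infty$.

For finite $w$, consider the first nonempty window in the chain, with parameter $\theta_1$. Its length is at most $\Lambda w$. Later windows lie above it, and $\theta$ never increases. They are therefore disjoint subintervals of $[\theta_1,\theta_1+\Lambda w]$. The total window length is at most $2\Lambda w$, which proves the claim.

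A path down the hierarchy takes at most $\log n/\log\sigma\le\log\log n$ steps to a child $X_0$. So the calls to any node form at most $\log n$ chains, each of length $O(\Lambda\sigma L)$. This is $n^{o(1)}$ calls per node. By Lemma 5, the subtree has at most $n^{o(1)}|Y|/b$ nodes larger than $b$, and each has at most three children. ∎

### 4.3 Pivots

Let $|Y|\le b$, where $b\ge r$. For $v\in Y$, define an in-tree $T_v$ in $G[Y]$ as follows. Each $u\ne v$ that can reach $v$ points to the lowest-numbered vertex that immediately follows $u$ on a shortest path to $v$.

To *prepare* $G[Y]$, draw independent samples $R_1,\dots,R_L$, each containing every vertex independently with probability $r/b$. The sampled vertices are the *pivots*. Store $T_v$ and its distances for every pivot $v$. With high probability this takes $\tilde O(r|Y|)$ words.

Given $f$ and a vertex $v$ with $f^*(v)<\infty$, let $u$ be the lowest-numbered minimizer of $f(u)+\operatorname{dist}(u,v)$. Let $P(v)$ be the path from $u$ to $v$ in $T_v$. This path is optimal and does not depend on the samples. For a pivot, it can be found without a pass.

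Let $k=2\lceil CLb/r\rceil$ for a large constant $C$. For $i=1,\dots,L$, perform these steps.

1. For each $v\in R_i$ with $f^*(v)<\infty$, give the vertices of $P(v)$ their exact labels.
2. Make a relaxation pass, and call the resulting labels $g$.
3. In one pass, store for each $u$ the $k$ outgoing arcs $(u,y)$ with the smallest keys $\ell(u,y)-g(y)$, or all of them if there are fewer. Break ties by vertex number.
4. Replace $g$ by its closure in the stored graph.

Short lists of outgoing arcs are used by Spencer [1997] and Hoppenworth et al. [2026]. Here the lists are ranked against labels obtained from sampled optimal paths. The counting argument is in the spirit of Clarkson [1995] and of the betweenness reduction of Fineman [2024].

**LEMMA 7.** *If $G[Y]$ is prepared and $f$ is independent of its samples, this procedure computes $f^*$ with high probability. It uses $2L$ passes and $\tilde O(b^2/r)$ additional words.*

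PROOF. Let $U$ be the set of inexact vertices before iteration $i$. It is independent of $R_i$. It suffices to show that at least half of $U$ becomes exact. For $v\in U$, and with $g$ as in Step 2, define
$$c_v(y)=\min_{u\in P(v)}\bigl(f^*(u)+\ell(u,y)\bigr),\qquad N(v)=\{y:c_v(y)<g(y)\},$$
where missing arcs have infinite length. Since $c_v(y)\ge f^*(y)$, we have $N(v)\subseteq U$.

Fix $y\in U$ and sort the vertices $v\in U$ by $c_v(y)$, breaking ties by number. This order is independent of $R_i$. If $|U|>k/2$, then with high probability $R_i$ contains one of the first $k/2$ vertices, say $v'$. Steps 1 and 2 ensure that $g(y)\le c_{v'}(y)$. So, whatever the size of $U$, the vertex $y$ belongs to at most $k/2$ sets $N(v)$. Hence
$$\sum_{v\in U}|N(v)|\le k|U|/2,$$
and at least half of the vertices $v\in U$ have $|N(v)|\le k$.

Take such a $v$ and an arc $(u,y)$ of $P(v)$. If $y$ is inexact after Step 2, the key of this arc is less than $-f^*(u)$. Every arc out of $u$ with such a key ends in $N(v)$. There are at most $k$ of them, so all are stored. Thus each arc of $P(v)$ is stored or ends at an exact vertex. The first vertex of $P(v)$ is exact from the start, so Step 4 makes $v$ exact. ∎

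### 4.4 The Algorithm

Call the $r^2$-blocks *small*, the $r^3$-blocks *large*, and the $r^4$-blocks *batches*. Our memory budget is $\tilde O(r^5)$ words.

PROOF OF THEOREM 4. Build the hierarchy and apply Lemma 6 to $V$ with $b=r^4$. This requires $n^{o(1)}r$ relaxation passes and closures in batches. We compute each closure in a batch $Q$ in three stages, with fresh samples. By Lemma 5, the small blocks of $Q$ have total size $\tilde O(r^4)$, and so do its large blocks.

*Stage 1: prepare the reverse graph of every small block.* Together these blocks have $\tilde O(r^6)$ arcs. Load them in $O(r)$ groups, using one pass and $\tilde O(r^5)$ words per group. Compute the pivot trees in memory with $b=r^2$, and discard the other arcs. The trees occupy $\tilde O(r^5)$ words.

*Stage 2: prepare every large block.* Here $b=r^3$, so the sampling probability is $r^{-2}$ and there are $\tilde O(r^2)$ pivots in all. For a pivot $v$ of a large block $Y$, the distances to $v$ are a closure in the reverse of $G[Y]$. Compute it by Lemma 6 with small blocks, using Lemma 7 for each block closure. One more pass gives $T_v$.

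Each such computation takes $n^{o(1)}r$ passes. It needs $O(r^3)$ words for labels and $\tilde O(r^4/r)=\tilde O(r^3)$ words for Lemma 7. We run all $\tilde O(r^2)$ computations simultaneously, sharing the passes and the trees of Stage 1. They fit in $\tilde O(r^5)$ words.

*Stage 3: compute the closure in $G[Q]$.* Apply Lemma 6 with large blocks, again using Lemma 7 for each block closure. This takes $n^{o(1)}r$ passes and $\tilde O(r^6/r)=\tilde O(r^5)$ words.

To check the independence required by Lemma 7, consider the execution in which every closure is correct. Closures are unique. In that execution, the labelings submitted to large blocks depend only on the input and the hierarchy. Those submitted to small blocks depend also on the pivots of the large blocks, but not on those of the small blocks. By a union bound, the actual execution agrees with this one with high probability.

The total number of passes is $n^{1/3+o(1)}+n^{o(1)}r^2=n^{2/5+o(1)}$. ∎

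## 5. NEGATIVE LENGTHS

Throughout this section, $G$ has no negative cycle. A *round* consists of one application of Theorem 4 to a derived graph with $O(n)$ vertices, and $O(1)$ further passes. A round can perform exact searches, with owners read from the forest. By (F2), it can also compute closures in subgraphs whose feasible potentials are known. We find a feasible potential for $G$ in $L^{O(1)}$ rounds with $\tilde O(n)$ words.

### 5.1 Scaling

The first tool is the scaling step of Bernstein et al. [2022], with overlapping subproblems as in Li [2025]. We include a proof for our model.

**LEMMA 8.** *Given $\varepsilon>0$ and a potential with reduced lengths at least $-2\varepsilon$, we can find with high probability a potential with reduced lengths at least $-\varepsilon$, using $L^{O(1)}$ rounds and $\tilde O(n)$ words.*

PROOF. Replace $\ell$ by the given reduced lengths. Put $\ell'=\ell+\varepsilon$ and $\ell''=\ell+3\varepsilon\ge\varepsilon$. We want a feasible potential for $\ell'$.

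Call a pair $(X,\Delta)$ *bounded* if every simple path $P$ in $G[X]$ with $\ell'(P)\le0$ has $\ell''(P)\le2\Delta$. This property passes to subsets of $X$. Writing $|P|$ for the number of arcs, we have $\ell''(P)=\ell'(P)+2\varepsilon|P|$, so $(V,n\varepsilon)$ is bounded.

A pair is also bounded if all $\ell''$-distances in $G$ between vertices of $X$ are at most $\Delta$. Indeed, closing $P$ with a shortest return path gives $0\le\ell(P)+\Delta\le-\varepsilon|P|+\Delta$.

We find a feasible potential for $\ell'$ on $G[X]$ recursively, for bounded $(X,\Delta)$. If $|X|\le1$ or $\Delta<\varepsilon/2$, the zero potential works. Otherwise apply Lemma 3 to $G[X]$ under $\ell''$, with unit weights and
$$\gamma=1/L,\qquad h=L^2,\qquad w=\Delta/(128L^3).$$

- For a cut, put $X_1=X\setminus S$ and $X_2=S'$. Recurse on $(X_1,\Delta)$ and $(X_2,\Delta)$.
- For a core, the distances to and from $c$ are at most $\Delta/8$ on $K$. Put $X_1=X\setminus K$, and let $X_2$ contain the vertices for which both distances are at most $\Delta/4$. Recurse on $(X_1,\Delta)$ and $(X_2,\Delta/2)$.

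All these pairs are bounded. In both cases, a path from $X\setminus X_1$ to $X\setminus X_2$ and back to $X\setminus X_1$ has $\ell''$-length greater than $w$. An optimal path for the zero labeling under $\ell'$ has $\ell''$-length at most $2\Delta$. It therefore consists of $O(L^3)$ pieces, each inside $X_1$ or $X_2$. Facts (F1)–(F3) give the required potential in $O(L^3)$ rounds.

A path down the recursion has at most $L+1$ steps that halve $\Delta$, at most $L$ steps to a set $X\setminus K$, and at most $8L^2$ cut steps. The children of $X$ have total size at most $(1+1/L)|X|$ for a core and $(1+1/L^2)|X|$ for a cut. These factors have bounded product along every path, so every level has total size $O(n)$. We process each level simultaneously, first downward and then upward. ∎

### 5.2 Marked Vertices

Scaling alone need not terminate for real lengths. We measure progress instead by a set of marked vertices that halves in each phase. This use of thin layers is modeled on the separator hierarchy of Bernstein et al. [2019].

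For $W\subseteq V$, let $G_W$ be the graph obtained by deleting all arcs that enter $W$.

**LEMMA 9.** *Given a nonempty set $W$ and a feasible potential for $G_W$, we can find with high probability a set $Z\subseteq W$ with $|Z|\le|W|/2$ and a feasible potential for $G_Z$, using $L^{O(1)}$ rounds and $\tilde O(n)$ words.*

PROOF. Call an arc *marked* if it enters $W$. Set
$$\omega(v)=\frac1n+\frac{[v\in W]}{|W|},\qquad h=400L,\qquad j_0=32Lh,\qquad N=3n^2 .$$
We describe a recursive procedure. For a set $X$ of size $x$, it returns $Z\subseteq W\cap X$ and a feasible potential for $G_Z[X]$. Its set $Z$ includes those returned by its recursive calls. Enlarging $Z$ only deletes arcs, so the potentials of those calls remain feasible. The case $x\le1$ is trivial.

*Choosing a scale.* Let $d_j(u,v)$ be the least length of a walk from $u$ to $v$ in $G[X]$ with at most $j$ marked arcs. Put $\rho_j(u,v)=d_j(u,v)+d_j(v,u)\ge0$. For a fixed $u$, these values take $O(j)$ rounds: alternate closures in $G_W[X]$ with simultaneous relaxations of the marked arcs, as in Dinitz and Itzhak [2017], and do the same in reverse.

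Let $\tau(u)\in[0,\infty]$ be the $\lceil x/4\rceil$-th smallest value of $\rho_{j_0}(u,v)$ over $v\in X$. Sample $O(L)$ vertices, let $c$ minimize $\tau(\cdot)$ among them, and write $\tau=\tau(c)$. With high probability,
$$\text{fewer than }x/4\text{ vertices }u\text{ have }\tau(u)<\tau. \tag{1}$$

The sets
$$B_i=\{v\in X:\rho_{j_0+ih}(c,v)\le N^i\tau\},\qquad 0\le i\le h,$$
are nested and have size at least $x/4$. Choose $i<h$ with $\omega(B_{i+1}\setminus B_i)\le\omega(X)/h$. Put $B=B_i$ and $B'=B_{i+1}$. We recurse on $X\setminus B$ and, at the same time, solve $B'$ as follows.

*Solving $B'$.* If $\tau$ is finite, take $j=j_0+(i+1)h$ and the potential $d_j(c,\cdot)$ on $B'$. Every arc $(u,v)$ of $G[B']$ satisfies
$$d_j(c,u)+\ell(u,v)+d_j(v,c)\ge0,$$
so its reduced length is at least $-N^{i+1}\tau$. If $\tau=0$, this potential is feasible. If $\tau>0$ and $|B'|\le x/2$, we recurse on $B'$.

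Suppose that $\tau>0$ and $|B'|>x/2$. For finite $\tau$, apply Lemma 8 $O(L^2)$ times to obtain a potential $\varphi$ with $\ell_\varphi\ge-\tau/N$ on $G[B']$. Let $H$ consist of the arcs of $G[B']$ with $\ell_\varphi\le n\tau/N$. For $\tau=\infty$, put $\varphi=0$ and $H=G[B']$.

Give the marked arcs of $H$ length one and its other arcs length zero. Apply Lemma 3 with $\gamma=1/2$, $w=1$, and the present $h$ and $\omega$.

The result cannot be a core. A core would have more than $x/4$ vertices. Any two of them, $u$ and $v$, would be joined in each direction by a simple path in $H$ with at most $j_0$ marked arcs. For finite $\tau$ this gives $\rho_{j_0}(u,v)\le2n^2\tau/N<\tau$. For infinite $\tau$ it makes $\rho_{j_0}(u,v)$ finite. In either case every core vertex $u$ has $\tau(u)<\tau$, contrary to (1).

So we have a cut. Add $W\cap(S'\setminus S)$ to $Z$, and recurse on $B'\setminus S$ and $S'$.

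An optimal path for $\varphi^*$ in $G_Z[B']$ lies in $H$, by (F4) when $\tau$ is finite and trivially otherwise. Once it meets $S$, it stays in $S'$. If it did not, it would contain a subpath from $S$ to $B'\setminus S'$ with all interior vertices in $S'\setminus S$. This subpath has at least two marked arcs, so it enters an interior vertex that belongs to $Z$. That is impossible in $G_Z$. Facts (F1)–(F3) now give a feasible potential for $G_Z[B']$.

*Joining the two parts.* If $B=X$, which includes the case $\tau=\infty$, we are done. Otherwise put $t=N^i\tau$ and $j=j_0+ih$. Define $p(v)=d_j(c,v)$ on $B$, and let
$$M=\max_{v\in B}p(v)+n\max_{e\in E}|\ell(e)|.$$
Label each $v\in X\setminus B$ with the minimum of $M$ and the values $p(u)+\ell(u,v)$ over arcs of $G_Z$ with $u\in B$. Define $p$ on $X\setminus B$ as the closure of these labels in $G_Z[X\setminus B]$.

Then $\ell_p\ge-t$ on $G_Z[X]$. Arcs entering $X\setminus B$ have nonnegative reduced length by construction. For an arc $(u,v)$ with $v\in B$, there are two cases.

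- If $p(u)$ is the length of a walk from $c$, then $p(u)+\ell(u,v)+d_j(v,c)\ge0$, so $\ell_p(u,v)\ge-t$.
- Otherwise $p(u)$ is $M$ plus the length of a simple path, and $\ell_p(u,v)\ge0$.

Let $H'$ consist of the arcs of $G_Z[X]$ with $\ell_p\le nt$. Let $\alpha(v)$ be the least number of marked arcs on a path in $H'$ from $B$ to $v$. Define $\beta(v)$ likewise for paths from $v$ to $B$. We claim that
$$\alpha(v)\le h\ \text{ and }\ \beta(v)\le h\quad\Longrightarrow\quad v\in B'. \tag{2}$$
Take simple paths attaining these values, from $u\in B$ to $v$ and from $v$ to $u'\in B$. Their total length is at most $2n^2t+p(u')-p(u)$. Adding the walks from $c$ to $u$ and from $u'$ to $c$ gives $\rho_{j+h}(c,v)\le2n^2t+t\le Nt$. This proves (2).

Choose $i_1,i_2\in\{1,\dots,h\}$ so that each of the sets
$$\{v\in W:\alpha(v)=i_1\},\qquad \{v\in W:\beta(v)=i_2\}$$
has weight at most $\omega(X)/h$. Add both sets to $Z$, keeping $H'$, $\alpha$, and $\beta$ unchanged.

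Consider an optimal path for $p^*$ in the new $G_Z[X]$. By (F4) it lies in $H'$. Along an arc of $H'$, the value $\alpha$ rises by at most one and $\beta$ falls by at most one, and either change requires a marked arc. Both values vanish on $B$, and the path enters no vertex of $Z$. So $\alpha<i_1$ after any vertex of $B$, and $\beta\le i_2$ before any vertex of $B$.

By (2), the path stays in $B'$ between its first and last vertices in $B$. It thus has at most three pieces, lying in $X\setminus B$, in $B'$, and in $X\setminus B$. Facts (F1)–(F3) give a feasible potential for $G_Z[X]$.

*Accounting.* Every recursive call has at most $15x/16$ vertices, so there are at most $11L$ levels. The calls made by $X$ have total weight at most $(1+2/h)\omega(X)$. Since $\omega(V)=2$, every level has total weight at most $2(1+2/h)^{11L}<3$, and hence at most $3n$ vertices.

The call on $X$ itself adds weight at most $3\omega(X)/h$ to $Z$. At the root, therefore,
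$$\frac{|Z|}{|W|}\le\omega(Z)\le11L\cdot\frac9h<\frac12 .$$

All recursive calls of a node are determined before any of them runs. We can therefore process each level simultaneously, downward and then upward, in $L^{O(1)}$ rounds. The data for all levels fit in $\tilde O(n)$ words. ∎

The graph $G_V$ has no arcs, so the zero potential is feasible for it. After at most $L$ applications of Lemma 9, the marked set is empty and we have a feasible potential for $G$.

## 6. NEGATIVE CYCLE DETECTION

PROOF OF THEOREM 1. To *test* a graph, run the algorithm of Section 5 and check its output in one pass. The test fails if the output is not feasible, if a step cannot be carried out, or if the algorithm is about to exceed its pass or memory bound. A graph with a negative cycle always fails. A graph without one passes with high probability.

If $G$ passes, we have a feasible potential. Fact (F2) and Theorem 4 then give the distances and a shortest-path tree from the source.

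If $G$ fails, number the vertices $v_1,\dots,v_n$ and put $V_i=\{v_1,\dots,v_i\}$. A binary search with $O(L)$ tests finds an $i$ such that $G[V_{i-1}]$ passes and $G[V_i]$ fails. With high probability $G[V_i]$ has a negative cycle, and every such cycle contains $v_i$.

Label each $u\in V_{i-1}$ by $f(u)=\ell(v_i,u)$, or by $\infty$ if this arc is absent. Compute $f^*$ and a forest of optimal paths in $G[V_{i-1}]$. One more pass finds an arc $(u,v_i)$ with $f^*(u)+\ell(u,v_i)<0$. The optimal path to $u$, closed through $v_i$, is a negative cycle.

In all we use $L^{O(1)}$ rounds. By Theorem 4, they take $n^{2/5+o(1)}$ passes and $\tilde O(n)$ words. ∎

## 7. CONCLUDING REMARKS

We have shown that $n^{2/5+o(1)}$ passes and nearly linear memory suffice for FP with arbitrary real lengths. The result is asymptotic, and we make no claim about practical performance.

The hierarchy takes only $n^{1/3+o(1)}$ passes to build, and negative lengths cost only a polylogarithmic factor. The exponent $2/5$ arises entirely in Section 4.4. We leave open whether real lengths can be handled in $n^{1/3+o(1)}$ passes, and whether our bound can be attained deterministically.
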